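# How much must a jammer know? Error floors and iterated logarithms in quantum channel discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A jammer that does not know which of two quantum channels is being tested enforces the same Stein exponent as one that does (Fang, Cao, Cheng, Gao & Hayashi, 2026). We ask what the tester can still learn when this exponent is zero. For finite-dimensional channels the answer is governed by one integer $L$, the *jamming depth*. If $L$ is finite, then for every lower semicontinuous divergence, and every fixed quantum hint that the jammer holds about the hypothesis, the unregularized $n$-use minimax divergence has a limit that depends on the channels only through $L$. Against a jammer with no hint, the error at equal priors tends to $(L-1)/2L$ and the fidelity tends to $\cos\frac{\pi}{L+1}$. For the same jammer, under a support condition, the Umegaki divergence grows as the $(L-1)$-fold iterated logarithm of $n$, and we determine it up to $o(1)$ for $L\ge2$. Under that condition the sandwiched Rényi divergence of order $\alpha>1$ grows linearly, at a rate of order $(\alpha-1)^{L-1}$ as $\alpha\downarrow1$.

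## 1 Introduction

In channel discrimination against a jammer, a device implements one of two channels $\mathcal N,\mathcal M\in\mathrm{CPTP}(AE:B)$. The tester controls $A$ and observes $B$, while an adversary controls $E$. Fang and Cao [1] introduced this game as a common extension of the best-case [3] and worst-case [4] problems. They proved that its Stein exponent is the regularized minimax channel divergence $D^{\mathrm{mx},\infty}(\mathcal N\|\mathcal M)$. Their jammer knows the true hypothesis, as do the classical adversaries of [5, 6].

They also proposed a weaker jammer, which must use the same state under both hypotheses. We call it *blind*. Fang, Cao, Cheng, Gao and Hayashi [2, Theorem 18] showed that a blind jammer enforces the same Stein exponent, provided it may correlate its inputs across uses.

In this paper we ask whether the two jammers are really equally strong. Consider a qubit, supplied by the jammer, that is amplitude damped with strength $g\le1/2$ towards either $|0\rangle$ or $|1\rangle$. An informed jammer can make the two outputs identical, so the Stein exponent is zero. Yet any common input produces outputs at trace distance $g$. Against a blind jammer, does repetition reveal the hypothesis completely, partly, or hardly at all?

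We pose the question for every degree of knowledge. A *hint* is a pair $\mathfrak h=(u,v)$ of states on a fixed finite-dimensional system $H$. The jammer receives $u$ if the channel is $\mathcal N$ and $v$ if it is $\mathcal M$, and processes it arbitrarily. Write $\mathcal N_n^\sigma=\mathcal N^{\otimes n}(\cdot\otimes\sigma)$, and let $\mathbb D^\uparrow$ be the best-case channel divergence of a divergence $\mathbb D$. We study

$$
\mathbb D_n^{\mathfrak h}:=\inf_{\Gamma\in\mathrm{CPTP}(H:E^n)}\mathbb D^\uparrow\big(\mathcal N_n^{\Gamma(u)}\big\|\mathcal M_n^{\Gamma(v)}\big) \tag{1}
$$

as $n\to\infty$, without dividing by $n$. Orthogonal $u,v$ give the minimax channel divergence of [1], in its inf–sup form. Equal $u,v$ give the blind jammer, and we then write $\mathbb D_n$. For trivial $A$, the latter is the minimum channel divergence of [1, Section 5].

To answer the question we introduce the jamming depth $L$ (Definition 5). The Stein exponent is positive exactly when $L=1$, and a blind jammer hides the hypothesis perfectly exactly when $L=\infty$. Our results describe the regime $2\le L<\infty$ between them.

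* For every lower semicontinuous $\mathbb D$, the limit of (1) is the value of an optimization over $L$-outcome measurements of the hint (Theorem 11). This yields the limiting errors and fidelity for a blind jammer (Corollary 12). It also shows that a pure hint allows perfect hiding for all $n$ if and only if $|\langle u|v\rangle|\le\cos(\pi/L)$ (Corollary 13).
* Assume the support condition (7) and $D_{\max}(v\|u)<\infty$. In nats, the Umegaki divergence satisfies
$$D_n^{\mathfrak h}=\underbrace{\log\cdots\log}_{L-1}\,(cn)+1-D_{\max}(v\|u)+o(1),$$
where $c=1$ for $L\ge3$, and $c$ is a composite Stein exponent for $L=2$ (Theorem 17).
* Under the same assumptions, the sandwiched Rényi divergence of order $\alpha>1$ grows at rate $\Theta((1-1/\alpha)^{L-1})$ per use (Theorem 19). The informed jammer's rate is zero, so the equivalence of [2] fails at every order above one.

In the damping example $L=\lfloor1/g\rfloor$. For $g=0.3$ and a blind jammer, the error tends to $1/3$ and $D_n=\log\log n+1+o(1)$.

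The closest earlier work is [2]. It replaces hypothesis-dependent inputs by a common mixture, and our jamming states iterate that construction. Hiding a shift behind a random parameter that stays fixed over the block is familiar from covert communication with an uninformed jammer [8]. Classical hypothesis-unaware adversaries were studied in [7]. The iteration of trade-off curves in Theorem 11 is borrowed from group privacy [9]. Our main new tool is a tester that matches these jamming strategies against all entangled inputs (Lemma 10).

Section 2 fixes notation. Section 3 develops the jamming depth, Section 4 proves the main theorems, and Section 5 discusses what remains open.

## 2 Preliminaries

We use the following conventions.

* All systems are finite-dimensional, and $\|\cdot\|$ is the operator norm. Logarithms are natural, and $\log^{(k)}$ is the $k$-fold iterate.
* We write $\mathcal N^\sigma=\mathcal N_1^\sigma$. Between completely positive maps, $\le$ and $\ll$ denote the order and support inclusion of their Choi operators.
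* The *tails* of a distribution $P$ on $\{0,\dots,L\}$ are the numbers $\sum_{i\ge j}P(i)$, for $0\le j\le L+1$.
* The *standard experiment* feeds half of a maximally entangled state on $AR$ into the device and measures $RB$ with a fixed informationally complete POVM. It induces POVMs $\{N_y\}$ and $\{M_y\}$ on $E$, and $\mathcal N^\sigma=\mathcal M^\omega$ if and only if $\operatorname{tr}\sigma N_y=\operatorname{tr}\omega M_y$ for all $y$. For a real function $h$ we put $N(h)=\sum_yh(y)N_y$, and likewise $M(h)$.

**Definition 1.** A *divergence* is a function $\mathbb D$ of pairs of states, with values in $(-\infty,\infty]$, that does not increase under channels. For channels with input $A$, we set $\mathbb D^\uparrow(\mathcal E\|\mathcal F)=\sup_{\rho_{AR}}\mathbb D(\mathcal E(\rho)\|\mathcal F(\rho))$.

For positive semidefinite $X\ll Y$ and $\alpha>1$, let

$$D(X\|Y)=\operatorname{tr}X(\log X-\log Y),\qquad \mathcal Q_\alpha(X\|Y)=\operatorname{tr}\big(Y^{\frac{1-\alpha}{2\alpha}}XY^{\frac{1-\alpha}{2\alpha}}\big)^\alpha .$$

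Both are $+\infty$ if $X\not\ll Y$. On states, $D_\alpha=\frac1{\alpha-1}\log\mathcal Q_\alpha$ is the sandwiched Rényi divergence, and $D_{\max}(v\|u)=\inf\{m:v\le e^mu\}$.

**Fact 2** (see [10]). Both $D$ and $\mathcal Q_\alpha$ are jointly convex and homogeneous of degree one, hence subadditive. Both are nonincreasing in $Y$. If $X\le\lambda Y$, then $D(X\|Y)\le(\operatorname{tr}X)\log\lambda$ and $\mathcal Q_\alpha(X\|Y)\le\lambda^{\alpha-1}\operatorname{tr}X$.

**Fact 3** (Neyman–Pearson). For distributions $(P,Q)$ on a finite set, define the trade-off curve $f(z)=\max\{\mathbb E_P\phi:0\le\phi\le1,\ \mathbb E_Q\phi\le z\}$ on $[0,1]$. It is nondecreasing, and $f(z)\ge z$. There are tests $\phi_z$, pointwise nondecreasing in $z$, with $\phi_1\equiv1$, $\mathbb E_Q\phi_z=z$ and $\mathbb E_P\phi_z=f(z)$.

**Fact 4** ([11]). For $X,Y\ge0$, we have $\|Y^{1/2}X^{1/2}\|\le\frac12\|X+Y\|$.

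## 3 Jamming depth

**Definition 5.** A *ladder* of length $\ell$ is a sequence of states $\sigma_1,\dots,\sigma_\ell$ on $E$ such that

$$\mathcal N^{\sigma_j}=\mathcal M^{\sigma_{j+1}}\qquad(1\le j<\ell).$$

The *jamming depth* $L\in\{1,2,\dots,\infty\}$ is the supremum of the lengths of ladders.

**Lemma 6** (Extreme depths). We have $L=1$ if and only if $D^{\mathrm{mx},\infty}(\mathcal N\|\mathcal M)>0$. We have $L=\infty$ if and only if $\mathcal N^\sigma=\mathcal M^\sigma$ for some $\sigma$.

*Proof.* If $L\ge2$, an informed jammer makes the channels equal by using $\sigma_1^{\otimes n}$ and $\sigma_2^{\otimes n}$. If $L=1$, the standard experiment produces two disjoint compact sets of distributions. The measured minimax divergence is then positive, and it bounds $D^{\mathrm{mx},\infty}$ from below by super-additivity [1, Lemma 13].

The average $\bar\sigma$ of a ladder satisfies $\mathcal N^{\bar\sigma}-\mathcal M^{\bar\sigma}=(\mathcal N^{\sigma_\ell}-\mathcal M^{\sigma_1})/\ell$. If $L=\infty$, compactness therefore gives a state with $\mathcal N^\sigma=\mathcal M^\sigma$. Conversely, such a state gives constant ladders of every length. ∎

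**Remark 7.** The two damping channels act on Bloch vectors by
$$(x,y,z)\mapsto\big(\sqrt{1-g}\,x,\ \sqrt{1-g}\,y,\ (1-g)z\pm g\big).$$
For $0<g<1$, each step of a ladder keeps $x,y$ fixed and raises $z$ by $2g/(1-g)$. Hence $L=\lfloor1/g\rfloor$, and every finite depth occurs for a qubit.

From now on $L<\infty$, unless stated otherwise. For a POVM $\Pi=(\Pi_1,\dots,\Pi_L)$ on $H$, put $\Pi_0=\Pi_{L+1}=0$ and define

$$P_\Pi(j)=\operatorname{tr}u\Pi_j,\qquad Q_\Pi(j)=\operatorname{tr}v\Pi_{j+1}\qquad(0\le j\le L).$$

For a blind jammer, these are the pairs

$$P_p=(0,p_1,\dots,p_L),\qquad Q_p=(p_1,\dots,p_L,0),$$

with $p$ a probability vector. The jammer can hold the tester to a single sample from such a pair.

**Lemma 8** (Simulation). For every $\Pi$ and $n$ there is a strategy $\Gamma$ with the following property. For any tester, even an adaptive one, a single channel maps $P_\Pi$ and $Q_\Pi$ to the tester's final states under $\mathcal N$ and $\mathcal M$, respectively.

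*Proof.* Take a ladder of length $L$ and let $\Gamma(X)=\sum_j\operatorname{tr}[X\Pi_j]\,\sigma_j^{\otimes n}$. Put $\mathcal C_0=\mathcal M^{\sigma_1}$ and $\mathcal C_j=\mathcal N^{\sigma_j}$, so that $\mathcal M^{\sigma_j}=\mathcal C_{j-1}$. Under either hypothesis the tester faces $n$ uses of $\mathcal C_j$ for a random $j$. The law of $j$ is $P_\Pi$ under $\mathcal N$ and $Q_\Pi$ under $\mathcal M$. ∎

The tester's reply is built from a certificate that no longer ladder exists. The certificate is a semidefinite feasibility problem for a single use.

**Lemma 9** (Dual certificate). We have $L\le\ell$ if and only if there are $\kappa\in(0,1]$ and functions $h_1,\dots,h_\ell$ with values in $[-1,1]$ such that, with $h_0=h_{\ell+1}=0$,

$$N(h_j)-M(h_{j-1})\ge\kappa I\qquad(1\le j\le\ell+1). \tag{2}$$

*Proof.* For any states $\sigma_1,\dots,\sigma_{\ell+1}$,

$$\sum_{j=1}^{\ell+1}\operatorname{tr}\sigma_j\big(N(h_j)-M(h_{j-1})\big)=\sum_{j=1}^{\ell}\sum_yh_j(y)\big(\operatorname{tr}\sigma_jN_y-\operatorname{tr}\sigma_{j+1}M_y\big).$$

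The right side vanishes on a ladder of length $\ell+1$, so (2) excludes such ladders.

Conversely, suppose there is none. The vectors $(\operatorname{tr}\sigma_jN_y-\operatorname{tr}\sigma_{j+1}M_y)_{j,y}$ then form a compact convex set that misses the origin. A separating functional gives $h_1,\dots,h_\ell$ for which the numbers $m_j=\lambda_{\min}(N(h_j)-M(h_{j-1}))$ have a positive mean $\bar m$. Adding the constant $\sum_{i\le j}(\bar m-m_i)$ to each $h_j$ makes every $m_j$ equal to $\bar m$. A common rescaling gives (2). ∎

Fix a certificate with $\ell=L$. The *level test* runs the standard experiment on each of the $n$ uses and computes the scores $S_i=\sum_{k=1}^nh_i(y_k)$. It outputs the largest $J\in\{0,\dots,L\}$ such that $S_1,\dots,S_J$ are all nonnegative.

Let $F_j$ and $G_j$ be the effects on $E^n$ that represent the event $J\ge j$ under $\mathcal N$ and under $\mathcal M$. Both families decrease in $j$, with $F_0=G_0=I$ and $F_{L+1}=G_{L+1}=0$. The next lemma says that replacing $\mathcal M$ by $\mathcal N$ raises the level by at least one in distribution, up to an exponentially small error, whatever the jamming state.

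**Lemma 10** (Level test). Let $\delta_n=\sqrt L\,e^{-n\kappa^2/16}$. For every state $\sigma$ on $E^n$ and $0\le j\le L$,

$$\sqrt{\operatorname{tr}\sigma G_j}\le\sqrt{\operatorname{tr}\sigma F_{j+1}}+\delta_n. \tag{3}$$

In particular, $G_j\le F_{j+1}+2\delta_nI$ and $G_L\le\delta_n^2I$.

*Proof.* Put $\theta=\kappa/4$, $X_i=M(e^{\theta h_i})$ and $Y_i=N(e^{-\theta h_i})$. Thus $X_0=Y_{L+1}=I$. From (2) and the bound $e^x\le1+x+x^2$ on $[-1,1]$,

$$X_{i-1}+Y_i\le(2-\theta\kappa+2\theta^2)I=2(1-\kappa^2/16)I.$$

By Fact 4, $\|Y_i^{1/2}X_{i-1}^{1/2}\|\le e^{-\kappa^2/16}$ for $1\le i\le L+1$.

Since $\mathbf 1[S_i\ge0]\le e^{\theta S_i}$, we have $G_j\le X_{i-1}^{\otimes n}$ whenever $1\le i\le j+1$. Since $\mathbf 1[S_i<0]\le e^{-\theta S_i}$, we also have $I-F_{j+1}\le\sum_{i\in\mathcal I}Y_i^{\otimes n}$. Here $\mathcal I=\{1,\dots,j+1\}$ if $j<L$, and $\mathcal I=\{L+1\}$ if $j=L$. Writing $F=F_{j+1}$ and $G=G_j$, we obtain

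$$
\|(I-F)^{1/2}G^{1/2}\|^2
\le\sum_{i\in\mathcal I}\big\|(Y_i^{\otimes n})^{1/2}\,G\,(Y_i^{\otimes n})^{1/2}\big\|
\le\sum_{i\in\mathcal I}\|Y_i^{1/2}X_{i-1}^{1/2}\|^{2n}\le\delta_n^2 .
$$

In Hilbert–Schmidt norm,

$$
\begin{aligned}
\|G^{1/2}\sigma^{1/2}\|_2&\le\|G^{1/2}F\sigma^{1/2}\|_2+\|G^{1/2}(I-F)\sigma^{1/2}\|_2\\
&\le\|F^{1/2}\sigma^{1/2}\|_2+\|(I-F)^{1/2}G^{1/2}\| .
\end{aligned} \tag{4}
$$

This proves (3). The operator inequalities follow because (3) holds for every $\sigma$. ∎

## 4 Channel discrimination against partly informed jammers

We first show that the strategies of Lemmas 8 and 10 are asymptotically optimal for all lower semicontinuous divergences.

**Theorem 11** (Universality). Let $L<\infty$, let $\mathfrak h$ be any hint, and let $\mathbb D$ be a lower semicontinuous divergence. Then

$$\lim_{n\to\infty}\mathbb D_n^{\mathfrak h}=\sup_n\mathbb D_n^{\mathfrak h}=\min_{\Pi}\mathbb D(P_\Pi\|Q_\Pi), \tag{5}$$

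where $\Pi$ ranges over $L$-outcome POVMs on $H$. The limit is unchanged if the tester must use the level test.

*Proof.* The minimum is attained by compactness. By Lemma 8, it bounds every $\mathbb D_n^{\mathfrak h}$ from above.

For the other direction, take any strategies $\Gamma_n$. Let $P_n,Q_n$ be the laws of the level $J$ under the two hypotheses. Pass to a subsequence that realizes $\liminf_n\mathbb D(P_n\|Q_n)$ and along which $\Gamma_n^\dagger(F_j)\to\hat F_j$ and $\Gamma_n^\dagger(G_j)\to\hat G_j$ for all $j$. By Lemma 10,

$$\hat G_j\le\hat F_{j+1}\qquad(0\le j\le L). \tag{6}$$

In particular $\hat F_1=I$ and $\hat G_L=0$. The limit laws $P,Q$ have tails $a_j=\operatorname{tr}u\hat F_j$ and $b_j=\operatorname{tr}v\hat G_j$. By lower semicontinuity and data processing, it suffices to find a stochastic map that takes $(P,Q)$ to some pair $(P_\Pi,Q_\Pi)$.

Measure $u$ and $v$ with the POVM $(\hat F_i-\hat F_{i+1})_{i=1}^L$, obtaining laws $\mu$ and $\nu$. Apply Fact 3 to $(P,Q)$ to get $f,\phi_z$, and to $(\nu,\mu)$ to get $g,\psi_z$. Define

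$$\bar b_L=0,\qquad\bar a_j=f(\bar b_j),\qquad\bar b_{j-1}=g(\bar a_j)\qquad(j=L,\dots,1).$$

Both sequences are nonincreasing in $j$.

We claim that $\bar a_j\ge a_j$ and $\bar b_j\ge b_j$. Indeed, $b_L=0$. If $\bar b_j\ge b_j$, then $\bar a_j\ge f(b_j)\ge a_j$, and (6) gives

$$\bar b_{j-1}\ge g(a_j)\ge\operatorname{tr}v\hat F_j\ge b_{j-1}.$$

The claim follows by induction, and so $\bar a_1=1$.

Put $T_j=\sum_i\psi_{\bar a_j}(i)(\hat F_i-\hat F_{i+1})$ and $T_{L+1}=0$. Then $I=T_1\ge\dots\ge T_L\ge0$, so $\Pi_j=T_j-T_{j+1}$ defines a POVM. For $1\le j\le L$, the tails of $P_\Pi$ and $Q_\Pi$ are $\operatorname{tr}uT_j=\bar a_j$ and $\operatorname{tr}vT_{j+1}=\bar b_j$.

Finally, the tests $\phi_{\bar b_1}\ge\dots\ge\phi_{\bar b_L}$ are nested. They define a stochastic map whose output, on input $i$, is at least $j$ with probability $\phi_{\bar b_j}(i)$. It sends $P$ and $Q$ to the laws with tails $\bar a_j$ and $\bar b_j$, as required. ∎

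In the limit, then, the jammer gains nothing from entanglement or from processing its hint coherently. The order of the two optimizations in (1) is also immaterial there, because the level test does not depend on $\Gamma$.

Write $[j]_\gamma=1+\gamma+\dots+\gamma^{j-1}$, with $[0]_\gamma=0$.

**Corollary 12** (Error floors). Let the jammer be blind and let $L<\infty$.

(a) Give $\mathcal N$ prior probability $\pi\in(0,1)$, and put $\gamma=(1-\pi)/\pi$. The minimax error probability $e_n$ satisfies
$$0\le e_n-\pi\Big(1-\frac1{[L]_\gamma}\Big)\le2\delta_n .$$
This holds for parallel and for adaptive testers, whichever player commits first. At equal priors the limit is $(L-1)/2L$.

(b) Suppose the jammer announces its $n$-use state, and the type-I error is at most $\varepsilon\in(0,1)$. The type-II error under optimal play tends to
$$\sup_{\gamma>0}\frac1\gamma\Big(1-\varepsilon-\frac1{[L]_\gamma}\Big).$$
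For $L=2$ this equals $(1-\sqrt\varepsilon)^2$.

(c) The fidelity satisfies
$$\lim_{n\to\infty}\ \sup_\sigma\ \inf_\rho\ \Big\|\sqrt{\mathcal N_n^\sigma(\rho)}\sqrt{\mathcal M_n^\sigma(\rho)}\Big\|_1=\cos\frac\pi{L+1}.$$

*Proof.* (a) A test $\phi$ that accepts $\mathcal N$ has error $\pi(1-\mathbb E_P\phi+\gamma\mathbb E_Q\phi)$. For $p_j=\gamma^{L-j}/[L]_\gamma$ we have $\sum_j(P_p(j)-\gamma Q_p(j))_+=1/[L]_\gamma$. Lemma 8 gives the lower bound on $e_n$.

For the upper bound, run the level test and accept with probability $\phi(J)=[J]_\gamma/[L]_\gamma$. If the two laws of $J$ have tails $a_j,b_j$, then Lemma 10 gives

$$\mathbb E_P\phi-\gamma\mathbb E_Q\phi=\frac{1+\sum_{j=0}^L\gamma^j(a_{j+1}-b_j)}{[L]_\gamma}\ge\frac1{[L]_\gamma}-2(1+\gamma)\delta_n .$$

(b) For $(P_p,Q_p)$ we have $a_{j+1}=b_j$. The calculations in (a) thus show that $\min_p\sum_j(P_p(j)-\gamma Q_p(j))_+=1/[L]_\gamma$. Linear programming duality expresses the optimal type-II error as

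$$\beta_\varepsilon(P\|Q)=\sup_{\gamma>0}\gamma^{-1}\Big(1-\varepsilon-\sum_j(P(j)-\gamma Q(j))_+\Big).$$

Apply Theorem 11 to the divergence $-\beta_\varepsilon$. It is lower semicontinuous, because mixing a feasible test with a little of the identity makes it strictly feasible.

(c) Apply Theorem 11 to one minus the fidelity. The maximum of $\sum_{j<L}\sqrt{p_jp_{j+1}}$ is half the top eigenvalue of the path on $L$ vertices, which is $\cos\frac\pi{L+1}$. ∎

The constant in (c) is also the sharp bound on the numerical radius of a contraction whose $L$-th power vanishes [12].

**Corollary 13** (Pure hints). Let $2\le L<\infty$, and let $u,v$ be pure. The jammer can make the two induced channels equal for every $n$ if and only if $|\langle u|v\rangle|\le\cos(\pi/L)$.

*Proof.* By Lemma 8 and Theorem 11 for the trace distance, this is possible if and only if $P_\Pi=Q_\Pi$ for some $\Pi$. Equivalently, some measurement takes $u$ and $v$ to $(q_1,\dots,q_{L-1},0)$ and $(0,q_1,\dots,q_{L-1})$. The largest fidelity of such a pair is $\cos(\pi/L)$, which proves necessity.

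For sufficiency, take the maximizing $q$ and unit vectors $e,e'$ with $\cos(\pi/L)\langle e|e'\rangle=\langle u|v\rangle$. The assignment

$$|u\rangle\mapsto\sum_j\sqrt{q_j}\,|j\rangle|e\rangle,\qquad|v\rangle\mapsto\sum_j\sqrt{q_j}\,|j+1\rangle|e'\rangle$$

preserves inner products, so it extends to an isometry. Measure the first register. ∎

We now turn to $D$ and $D_\alpha$, for which (5) can be infinite. Put $m=D_{\max}(v\|u)$. If $m=\infty$ and $L\ge2$, they remain bounded: in (5), let $\Pi_2$ project onto $\ker u$ and let $\Pi_1=I-\Pi_2$. We therefore assume $m<\infty$.

Let $\tau$ be the maximally mixed state on $E$. We call the pair of channels *regular* if

$$\mathcal N^\tau\ll\mathcal M^\tau. \tag{7}$$

The damping pair is regular for $0<g<1$. For a regular pair, fix $C\ge0$ with $\mathcal N(\cdot\otimes I_E)\le e^C\mathcal M^\tau$. Then

$$\mathcal N_n^\xi\le e^{nC}\mathcal M_n^{\tau^{\otimes n}}\quad\text{for every state }\xi\text{ on }E^n. \tag{8}$$

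Other pairs reduce to regular ones, possibly of smaller depth.

**Lemma 14** (Support reduction). Let $m<\infty$, and let the depth be arbitrary. Either $D_n^{\mathfrak h}$ and $D_{\alpha,n}^{\mathfrak h}$ are infinite for all $n$ and $\alpha>1$, or there is a subspace $E_0$ of $E$ such that the channels restricted to $E_0$ are regular and have the same values of these quantities.

*Proof.* Let $\mathcal S=\{\sigma:\mathcal N^\sigma\ll\mathcal M^\sigma\}$. A strategy with finite divergence has $\mathcal N_n^{\Gamma(u)}\ll\mathcal M_n^{\Gamma(v)}\le e^m\mathcal M_n^{\Gamma(u)}$. Partial traces of the Choi operators show that every one-use marginal of $\Gamma(u)$ lies in $\mathcal S$. This settles the case $\mathcal S=\emptyset$.

Otherwise, let $E_0$ be the support of an element of $\mathcal S$ of maximal rank. The restriction to $E_0$ is regular, since the Choi supports depend only on the support of the jamming state. As $\mathcal S$ is convex, all its elements are supported in $E_0$. Hence every strategy with finite divergence has $\Gamma(u)$, and so also $\Gamma(v)$, supported in $E_0^{\otimes n}$. ∎

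For real $\lambda$, define the increasing sequence

$$x_0=0,\qquad x_j=\exp(\lambda-1+x_{j-1}).$$

Let $\Lambda(t)$ be the unique $\lambda$ with $\lambda+x_{L-1}=t$. If $L\ge2$, then

$$\Lambda(t)=\log^{(L-1)}t+1+o(1)\qquad(t\to\infty). \tag{9}$$

Indeed, $\lambda\to\infty$, and $x_j\ge x_1=e^{\lambda-1}$ for $j\ge1$. Hence $t\sim x_{L-1}$ and $\log x_{j+1}\sim x_j$, which gives $\log^{(L-2)}t\sim e^{\lambda-1}$. The next two lemmas bound the two players by this same function.

**Lemma 15** (Jammer's bound). Let the pair be regular, with $2\le L<\infty$ and $m<\infty$. For all large $n$ the following holds. If states $\xi_1,\dots,\xi_L,\zeta$ on $E^n$ satisfy $\mathcal N_n^{\xi_j}=\mathcal M_n^{\xi_{j+1}}$ for $j<L$ and $D^\uparrow(\mathcal N_n^{\xi_L}\|\mathcal M_n^\zeta)\le d$, then

$$D_n^{\mathfrak h}\le\Lambda\big(d+\log(4n)+C\big)-m .$$

*Proof.* Put $t=d+\log(4n)+C$ and $\lambda=\Lambda(t)$. Let $(p_1,\dots,p_L)$ be the probability vector with $p_{j+1}=p_j/x_j$. Then

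$$\sum_{j<L}p_j\log\frac{p_j}{p_{j+1}}+tp_L=\lambda-\sum_{j<L}p_j+\sum_{j=2}^Lp_jx_{j-1}=\lambda. \tag{10}$$

Set $p_{L+1}=p_L/n$, $Z=1+p_{L+1}$ and $\xi_{L+1}=\frac12(\zeta+\tau^{\otimes n})$.

By the definition of $m$, there is an effect $W$ with $\operatorname{tr}vW=e^m\operatorname{tr}uW>0$. For $2\le j\le L+1$ put $\Pi_j=p_jW/(Z\operatorname{tr}uW)$, and let $\Pi_1=I-\sum_{j\ge2}\Pi_j$. Since $t\ge\log(4n)$, we have $x_1\to\infty$ and $\sum_{j\ge2}p_j\to0$, uniformly in $d$. So for large $n$ this is a POVM, and $\lambda\ge0$. The jammer measures it and prepares $\xi_j$ on outcome $j$. Thus

$$\Gamma(u)=\frac1Z\sum_{j=1}^{L+1}p_j\xi_j,\qquad\Gamma(v)\ge\frac{e^m}Z\sum_{j=2}^{L+1}p_j\xi_j .$$

Fix a probe and apply Fact 2, pairing the terms of the two sums as follows:

* $p_j\xi_j$ with $p_{j+1}\xi_{j+1}$, for $j<L$;
* $p_L\xi_L$ with $\frac{p_L}{2n}\zeta$;
* $\frac{p_L}n\xi_{L+1}$ with $\frac{p_L}{2n}\tau^{\otimes n}$.

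By (8), the output divergence $D$ satisfies

$$Z(D+m)\le\sum_{j<L}p_j\log\frac{p_j}{p_{j+1}}+p_L\big(d+\log(2n)\big)+\frac{p_L}n(nC+\log2).$$

By (10), the right side is at most $\lambda$. Since $Z\ge1$ and $\lambda\ge0$, the claim follows. ∎

**Lemma 16** (Tester's bound). Let $P,Q$ be laws on $\{0,\dots,L\}$ whose tails $a_j,b_j$ satisfy $b_j\le a_{j+1}+2\delta$ for $0\le j<L$, where $\delta\ge0$. Whenever $\Lambda(t)\ge1$,

$$D(P\|Q)\ge\Lambda(t)-4\delta t-e^{-t}-e^tb_L .$$

*Proof.* Let $\lambda=\Lambda(t)$. Define $w(0)=-t$ and $w(j)=\log x_j=\lambda-1+x_{j-1}$ for $j\ge1$. Summation by parts gives

$$
\begin{aligned}
\mathbb E_Pw&=\lambda-1-(\lambda-1+t)(1-a_1)+\sum_{j=1}^{L-1}(x_j-x_{j-1})a_{j+1},\\
\mathbb E_Qe^w&\le e^{-t}+\sum_{j=1}^{L}(x_j-x_{j-1})b_j .
\end{aligned}
$$

Insert these into $D(P\|Q)\ge1+\mathbb E_Pw-\mathbb E_Qe^w$. Since $b_0=1$, we have $1-a_1\le2\delta$, and so

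$$D(P\|Q)\ge\lambda-2\delta(\lambda-1+t+x_{L-1})-e^{-t}-x_Lb_L .$$

Finally, $\lambda+x_{L-1}=t$ and $x_L=e^{t-1}$. ∎

**Theorem 17** (Iterated logarithm). Let the pair be regular, with $2\le L<\infty$ and $D_{\max}(v\|u)<\infty$. Then

$$D_n^{\mathfrak h}=\log^{(L-1)}(cn)+1-D_{\max}(v\|u)+o(1).$$

Here $c=1$ if $L\ge3$. If $L=2$, then $c\in(0,\infty)$ is the composite Stein exponent defined in (13).

*Proof.* Since $\Gamma(v)\le e^m\Gamma(u)$, Fact 2 gives $D_n^{\mathfrak h}\ge D_n-m$. Apply Lemmas 10 and 16 with $t=n\kappa^2/16$. Then $e^tb_L\le Le^{-t}$, so all the error terms vanish, uniformly in the jamming state. Therefore

$$D_n^{\mathfrak h}\ge\Lambda(n\kappa^2/16)-m-o(1). \tag{11}$$

Next take a ladder of length $L$, and apply Lemma 15 with $\xi_j=\sigma_j^{\otimes n}$, $\zeta=\tau^{\otimes n}$ and $d=nC$. This gives

$$D_n^{\mathfrak h}\le\Lambda\big(nC+O(\log n)\big)-m. \tag{12}$$

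For $L\ge3$, a constant factor in the argument changes $\log^{(L-1)}$ by $o(1)$, so (9) completes the proof. For $L=2$, the two bounds give $\log n+O(1)$, and Appendix A identifies the constant. ∎

**Remark 18.** For any pair of channels, the blind divergence $D_n$ has one of four behaviours. It is identically $+\infty$, or $\Theta(n)$, or $\log^{(k)}n+O(1)$ for some integer $k\ge1$, or identically zero. To see this, apply Lemma 14 and consider the depth of the restricted pair. Infinite depth is covered by Lemma 6. At depth one, (11) holds with $\Lambda(t)=t$, and (8) gives $D_n\le nC$. All other depths are covered by Theorem 17.

Above order one, the growth is linear again.

**Theorem 19** (Rényi rates). Let the pair be regular, with $L<\infty$ and $D_{\max}(v\|u)<\infty$. For $\alpha>1$ and $s=1-1/\alpha$,

$$\frac{\kappa^2}{8L}\,s^{L-1}\le\liminf_{n\to\infty}\frac{D_{\alpha,n}^{\mathfrak h}}n\le\limsup_{n\to\infty}\frac{D_{\alpha,n}^{\mathfrak h}}n\le C\,s^{L-1}.$$

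*Proof.* By Fact 2, $D_{\alpha,n}-m\le D_{\alpha,n}^{\mathfrak h}\le D_{\alpha,n}$. So we may take the jammer to be blind.

*Upper bound.* Take a ladder of length $L$ and put $\sigma_{L+1}=\tau$. With $r=Cs^{L-1}$, let

$$p_j=\exp\big(-n(\alpha-1)r(s^{1-j}-1)\big)\quad(1\le j\le L),\qquad p_{L+1}=p_L .$$

The jammer uses the normalization of $\sum_jp_j\sigma_j^{\otimes n}$. This operator has trace at least $p_1=1$. Since $\alpha s=\alpha-1$,

$$p_j^\alpha p_{j+1}^{1-\alpha}=e^{n(\alpha-1)r}\quad(j<L),\qquad p_Le^{n(\alpha-1)C}=e^{n(\alpha-1)r}.$$

For $j<L$, pair term $j$ under $\mathcal N$ with term $j+1$ under $\mathcal M$. Pair the last two terms under $\mathcal N$ with the last term under $\mathcal M$, and discard the first term under $\mathcal M$. For every probe, Fact 2 and (8) then give $\mathcal Q_\alpha\le(L-1+2^\alpha)e^{n(\alpha-1)r}$.

*Lower bound.* Take $n$ with $\delta_n\le1$, and fix a jamming state. Let the two laws of the level have tails $a_j,b_j$ and Rényi divergence $\Delta\ge0$, which we may assume finite. Data processing gives $a_j\le(e^\Delta b_j)^s$.

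Put $z_j=\max\{a_j,\delta_n^2\}$. By (3), $b_j\le4z_{j+1}$. Also $\delta_n^2\le z_{j+1}^s$. Hence

$$z_j\le(4e^\Delta z_{j+1})^s\qquad(1\le j\le L).$$

We have $z_1\ge b_0/4=1/4$ and $z_{L+1}=\delta_n^2$. Iterating the last inequality gives

$$-\log4\le(s+\dots+s^L)(\Delta+\log4)+s^L\log\delta_n^2 .$$

The claim follows from $s+\dots+s^L\le Ls$ and $\log\delta_n^2=\log L-n\kappa^2/8$. ∎

## 5 Conclusion and Discussion

A vanishing Stein exponent conceals an infinite hierarchy of jamming games, indexed by the depth $L$. For regular pairs with $2\le L<\infty$, the blind Rényi divergence has a transition at order one. It is bounded for $\frac12\le\alpha<1$ by Theorem 11, grows as an iterated logarithm at $\alpha=1$, and grows linearly for $\alpha>1$. An informed jammer makes all of these quantities zero.

**Jammers that learn.** Our hint is fixed, and it is delivered before the first use. A jammer that observes earlier outputs, or whose hint improves with $n$, is not covered. Theorem 17 suggests that a very slowly improving hint already matters, but its error term is not uniform in the hint.

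**The Rényi coefficient.** Theorem 19 determines the order to which the rate vanishes as $\alpha\downarrow1$. We have not determined the leading coefficient.

## Appendix A. The constant in Theorem 17 for depth two

Let the pair be regular with $L=2$. Let $\mathcal T$ be the nonempty compact set of states $\sigma$ such that $\mathcal M^\sigma=\mathcal N^{\sigma'}$ for some $\sigma'$. Define

$$d_n=\min_{\xi,\zeta}D^\uparrow(\mathcal N_n^\xi\|\mathcal M_n^\zeta),\qquad c=\lim_{n\to\infty}\frac{d_n}n. \tag{13}$$

Here $\xi$ ranges over mixtures of $\sigma^{\otimes n}$ with $\sigma\in\mathcal T$, and $\zeta$ ranges over mixtures of arbitrary tensor powers $\omega^{\otimes n}$. By (8), $d_n\le nC$.

By [13, Theorem 9], the limit exists and is the vanishing-error Stein exponent of parallel tests between these two composite i.i.d. hypotheses. We use the following consequence. For every $\varepsilon>0$, there are arbitrarily large $k$ and a parallel $k$-use *block test* that

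* accepts $(\mathcal N^\sigma)^{\otimes k}$ with probability at least $1-\varepsilon$, for every $\sigma\in\mathcal T$;
* accepts $(\mathcal M^\omega)^{\otimes k}$ with probability at most $e^{-k(c-\varepsilon)}$, for every $\omega$.

**Upper bound.** Let $\xi_2,\zeta$ attain $d_n$. Replace each $\sigma^{\otimes n}$ in the mixture $\xi_2$ by a corresponding $\sigma'^{\otimes n}$, and call the result $\xi_1$. Lemma 15 and (9) give

$$D_n^{\mathfrak h}\le\log\big(d_n+\log(4n)+C\big)+1-m+o(1).$$

Comparison with (11) shows that $c>0$, and the required upper bound follows.

**Lower bound.** We use a variant of the symmetric-subspace argument of [14]. For permutation-invariant effects $F,G$ on $E^n$,

$$\|(I-F)^{1/2}G^{1/2}\|\le(n+1)^{|E|^2}\max_\sigma\sqrt{\operatorname{tr}[\sigma^{\otimes n}(I-F)]\ \operatorname{tr}[\sigma^{\otimes n}G]}. \tag{14}$$

To prove this, let $K=(I-F)^{1/2}G^{1/2}$, and let $E'$ be a copy of $E$. The projector onto the symmetric subspace of $(EE')^{n}$ is $\Omega=(\operatorname{tr}\Omega)\int|\psi\rangle\langle\psi|^{\otimes n}d\psi$, with $\operatorname{tr}\Omega\le(n+1)^{|E|^2}$. The top spectral projector of $K^\dagger K$ is permutation invariant, so its vectorization lies in that subspace. Also, $G^{1/2}$ commutes with $\Omega$. Hence

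$$\|K\|=\|K\Omega\|=\|(I-F)^{1/2}\,\Omega\,G^{1/2}\|,$$

and the triangle inequality gives (14).

Fix $\eta\in(0,c/2)$. Choose $0<\varepsilon<\min\{c,1/3\}$ so small that

$$(c-\varepsilon)(1-3\varepsilon)(1-\varepsilon)-\varepsilon\log2>c-\eta, \tag{15}$$

and take a block test with $k\ge1/\varepsilon$.

Let $\mathcal U\supseteq\mathcal T$ be the open set of states $\sigma$ for which the block test accepts $(\mathcal N^\sigma)^{\otimes k}$ with probability greater than $1-2\varepsilon$. Let $\mathcal K$ be the set of all laws $(\operatorname{tr}\sigma N_y)_y$. For $\sigma\notin\mathcal U$, the law $(\operatorname{tr}\sigma M_y)_y$ lies outside $\mathcal K$. By compactness, its $\ell_1$-distance from $\mathcal K$ is at least $2r$, for some $r>0$ independent of $\sigma$.

The tester first permutes the uses uniformly at random. It runs the standard experiment on $\lceil\varepsilon n\rceil$ of them, and runs $q=\lfloor(n-\lceil\varepsilon n\rceil)/k\rfloor$ block tests on the rest. It outputs

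* $J=0$ if the empirical law is farther than $r$ from $\mathcal K$;
* $J=2$ if the empirical law is within $r$ of $\mathcal K$ and at least $(1-3\varepsilon)q$ blocks accept;
* $J=1$ otherwise.

The associated effects $F_j,G_j$ are permutation invariant. For the jamming state $\sigma^{\otimes n}$, Hoeffding's inequality shows that the following are exponentially small in $n$, uniformly in $\sigma$:

* $\operatorname{tr}\sigma^{\otimes n}(I-F_1)$, for all $\sigma$;
* $\operatorname{tr}\sigma^{\otimes n}G_1$, for $\sigma\notin\mathcal U$;
* $\operatorname{tr}\sigma^{\otimes n}(I-F_2)$, for $\sigma\in\mathcal U$.

Apply (14) to $(F_1,G_0)$ and to $(F_2,G_1)$, and then use (4). This verifies the hypothesis of Lemma 16 for every state on $E^n$, with an exponentially small $\delta$.

A union bound gives $\operatorname{tr}\sigma^{\otimes n}G_2\le2^qe^{-k(c-\varepsilon)(1-3\varepsilon)q}$. By (15), and (14) with $F=0$, it follows that $\|G_2\|\le e^{-n(c-\eta)}$ for large $n$. Lemma 16 with $t=n(c-2\eta)$ now yields

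$$D_n^{\mathfrak h}\ge D_n-m\ge\log\big((c-2\eta)n\big)+1-m-o(1).$$

Letting $\eta\downarrow0$ completes the proof. ∎
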